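# Population dynamics determine sample dynamics in chaotic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time marginals do not determine the dynamics that generate them, and methods for learning population dynamics use this freedom to replace chaotic trajectories by simpler ones. We prove that in deterministic chaotic systems the freedom disappears over time. Consider any smooth, possibly time-dependent system, a generic initial density, and a regular trajectory with extreme Lyapunov exponents $\lambda\ge0$ and $-\nu<0$. Every map of bounded $C^r$ norm that transports the $n$-th marginal to the next agrees with the true flow map along this trajectory up to an error $e^{-\gamma n+o(n)}$, where $\gamma=(r-1)\nu-\lambda$. If $\gamma>0$, a $C^r$ model that reproduces all marginals also reproduces the regular trajectories asymptotically, after a measure-preserving relabeling of initial conditions. The rate $\gamma$ and the threshold $r=1+\lambda/\nu$ are sharp. For the Lorenz system it follows that every $C^2$ population model reproduces the Lorenz trajectories, and that the $C^2$ norm of the minimal-energy gradient field grows at least like $e^{(41/3-o(1))t}$.

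## 1 Introduction

### 1.1 Sample versus population dynamics of chaotic systems

Let samples follow $\dot X=u(t,X)$, and let $\rho(t)$ be their law. A vector field $w$ generates the same laws whenever $\nabla\cdot(\rho\,(w-u))=0$. In dimension $d\ge2$ this equation has an infinite-dimensional space of solutions at every time, which is called the gauge freedom of the problem.

Blickhan et al. (2025) propose to turn this freedom into a tool for reduced modeling. Their Discrete Inverse Continuity Equation (DICE) method learns the compatible field of minimal kinetic energy. A main motivation is chaos. The trajectories of the noisy Lorenz system are unpredictable, yet its density is smooth and converges, and the authors note that similar behavior is seen empirically without noise.

This raises a basic question: *can the marginals of a chaotic system be generated by a smooth model whose trajectories are simpler than the true ones?* For deterministic systems and generic initial densities, we show that the answer is no. Above an explicit regularity threshold, a model that matches the marginals is asymptotically the true system. Hence one unlabeled population identifies dynamics that are neither gradient nor autonomous.

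### 1.2 Literature review

**Gradient fields and other gauges.** Action Matching (Neklyudov et al., 2023) and DICE select the gradient field. Berman et al. (2026) and Schwerdtner et al. (2026) select other compatible fields. The former illustrate, with an example of Gigli, that the gradient field can be much less regular than the true one. These works treat the gauge as a modeling choice. We quantify how much choice is left once the model has to stay smooth.

**Identifiability from snapshots.** The rotational ambiguity of snapshot data was emphasized by Weinreb et al. (2018). Positive results restrict the dynamics, for example to gradient drifts (Lavenant et al., 2024) or linear drifts (Guan et al., 2024).

Closest to our work are two recent papers. Botvinick-Greenhouse and Yang (2026) show that one fixed map or vector field is determined by its action on more than $2d+1$ generic densities. Under an additional assumption, these densities may be successive snapshots. Nguyen and Malysheva (2026) show that changing Gaussian marginals eliminate the polynomial gauge fields of an autonomous drift. They also point out that marginals cannot detect circulation within an unrestricted time-dependent class.

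In both papers, identification comes from one field having to explain several marginals. We use a single pair of marginals and allow an unrelated map at every step. Exact uniqueness is then false, and we obtain asymptotic uniqueness at the optimal rate.

**Generic observations and rigidity.** We borrow polynomial perturbations and parameter counting from the prevalence form of Takens' theorem (Sauer et al., 1991). Replacing $C^r$ maps by Taylor polynomials at dynamically chosen scales goes back to Yomdin (1987). Certain singular invariant measures on circles and tori are known to have few smooth symmetries (Hochman, 2012; Brown, 2015). Our measures are smooth and transient, and they may converge weakly to Lebesgue measure.

### 1.3 Our approach: Filamentation fixes the gauge

**One late snapshot contains many experiments.** After $n$ steps, a cube of side about $e^{-\nu n}$ contains samples that started far apart. The density on this cube therefore records many independent values of the initial density. On the same cube, a $C^r$ map is a polynomial up to an error $e^{-r\nu n}$.

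A polynomial has too few coefficients to match all these values by accident. To preserve the density, it must nearly preserve the initial position of each sample, with an error of about $e^{-(r-1)\nu n}$. Running the flow forward amplifies this error by at most $e^{\lambda n}$, which gives the rate $\gamma$.

**From single steps to trajectories.** In a chaotic system, small errors in single steps do not by themselves control whole trajectories. We therefore pull the generated sample back to time zero with the true flow, as in the construction of wave operators in scattering theory. We show that the pulled-back point converges. The argument uses preservation of measure and does not need uniform hyperbolicity.

### 1.4 Summary of contributions

- Identifying time-dependent, non-gradient flow maps from two late snapshots, with a stability estimate (Theorem 1).
- Extending identification to dissipative systems with bounded orbits, without hyperbolicity or ergodicity (Theorem 3).
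- Showing that smooth population models generate the true trajectories, up to a relabeling (Theorem 4).
- Proving that the rate and threshold are optimal, and that Lipschitz models can remove chaos entirely (Propositions 5 and 6).
- Showing that the minimal-energy field becomes exponentially rough, and that polynomially many samples suffice for identification (Corollaries 7 and 8).

### 1.5 Outline

Section 2 sets up the problem. Sections 3 and 4 state the main results, and Section 5 shows that they are sharp. Section 6 treats the minimal-energy field and Section 7 treats sampled data. Section 8 concludes. All proofs are in Appendix A.

## 2 Describing chaotic transport

We define population models in Section 2.1, generic initial densities in Section 2.2, and regular trajectories in Section 2.3.

### 2.1 Flow maps and population models

Let $\mathcal X$ be $\mathbb R^d$ or $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with distance $|x-y|$. For $r=m+\alpha$ with $m\ge0$ an integer and $\alpha\in(0,1]$, the $C^r$ norm bounds a map, its derivatives up to order $m$, and the $\alpha$-Hölder seminorm of the $m$-th derivative. Thus $r=1$ means Lipschitz.

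**Assumption 1 (Smooth dynamics).** The maps $f_1,f_2,\dots$ are smooth diffeomorphisms of $\mathcal X$. On every compact set, each $C^r$ norm of $f_n$ and $f_n^{-1}$ is bounded uniformly in $n$.

The main example is the flow of $u$ from $t_{n-1}$ to $t_n=n\Delta t$. We write
$$\Phi_n=f_n\circ\dots\circ f_1,\qquad \rho_n=(\Phi_n)_\#\rho_0,\qquad x_n=\Phi_n(a),$$
and we call $a$ the label of the trajectory $(x_n)$.

A *$C^r$ population model* is a sequence of diffeomorphisms $S_n$ with $(S_n)_\#\rho_{n-1}=\rho_n$, such that $\|S_n\|_{C^r}$ and $\|(DS_n)^{-1}\|$ are bounded on compact sets uniformly in $n$. It generates the trajectories $\Psi_n=S_n\circ\dots\circ S_1$.

Several results need only local information about one step. For $M\ge4$, let $\mathcal C^r_M(x)$ be the set of maps $S:B(x,1/M)\to\mathcal X$ with $\|S\|_{C^r}\le M$ and $\|(DS)^{-1}\|\le M$. The *mismatch* of such a map at step $n$ is
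$$\omega_n(S)=\sup_{y\in B(x,1/M)}\left|\log\frac{\rho_{n+1}(S(y))\,|\det DS(y)|}{\rho_n(y)}\right| .$$
It vanishes if $S$ is the restriction of a diffeomorphism that transports $\rho_n$ to $\rho_{n+1}$.

### 2.2 Generic initial densities

Some initial densities must be excluded: if $\rho_0$ is invariant, then $S_n=\mathrm{id}$ is a population model. We exclude them by an arbitrarily small random perturbation.

On $\mathbb T^d$, let $E(x)=(\cos2\pi x_i,\sin2\pi x_i)_{i\le d}$. On $\mathbb R^d$, let $E$ be the inverse stereographic projection onto the unit sphere. In both cases the coordinates of $E$ are bounded by one. For $a$ in a fixed compact set and all $b\in\mathcal X$,
$$|E(a)-E(b)|\ge c\min\{1,|a-b|\}.\tag{1}$$

**Assumption 2 (Generic initial density).** Let $\bar\rho$ be any positive, continuously differentiable density. The initial density is
$$\rho_0\propto\bar\rho\,e^{g},\qquad g=\sum_\alpha c_\alpha\,\xi_\alpha\,E^\alpha .$$
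The sum runs over multi-indices, the $\xi_\alpha$ are independent standard Gaussians, and the $c_\alpha>0$ satisfy $\sum_\alpha(1+|\alpha|)c_\alpha<\infty$. The maps $f_n$ do not depend on $g$.

For $c_\alpha=\varepsilon/|\alpha|!$, the perturbation is analytic and of size $\varepsilon$. Both assumptions hold throughout unless we say otherwise. "Almost surely" refers to $g$. Models may depend on $g$ in any way.

### 2.3 Regular trajectories

Fix $\lambda\ge0$ and $\nu>0$, and write $D_{l,j}(a)=D\Phi_l(a)D\Phi_j(a)^{-1}$. For $\epsilon>0$, let $k_n^\epsilon(a)$ be the smallest $k\ge0$ such that, for all $0\le j\le l\le n$,
$$\begin{aligned}|\Phi_l(a)|&\le k,&\qquad \|D_{l,j}(a)\|&\le e^{k+\epsilon l+\lambda(l-j)},\\ \|D_{l,0}(a)^{-1}\|&\ge e^{-k-\epsilon l+\nu l},&\qquad \|D_{l,j}(a)^{-1}\|&\le e^{k+\epsilon l+\nu(l-j)}.\end{aligned}\tag{2}$$
The function $k_n^\epsilon$ is continuous in $a$ and nondecreasing in $n$. Put $k^\epsilon=\sup_nk_n^\epsilon$. The set of *regular labels* is
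$$\mathcal R(\lambda,\nu)=\{a:\ k^\epsilon(a)<\infty\text{ for all }\epsilon>0\}.$$

These are the usual tempered bounds for a trajectory with smallest Lyapunov exponent $-\nu$ and largest exponent at most $\lambda$. For a single map $f_n=f$, they hold almost everywhere for any compactly supported ergodic measure with such exponents (Barreira and Pesin, 2007). They are inherited along stable manifolds (Ruelle, 1979). Thus $\mathcal R(\lambda,\nu)$ has positive volume whenever there is a hyperbolic Sinai–Ruelle–Bowen measure with these exponents (Pugh and Shub, 1989).

The classical Lorenz system has such a measure (Tucker, 2002). Its middle exponent is zero and its divergence is $-41/3$, so $\nu-\lambda=41/3$ per unit time.

## 3 Identifying dynamics from late time marginals

Section 3.1 gives the sharp estimate along regular trajectories. Section 3.2 removes the regularity requirement for dissipative systems.

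### 3.1 Two snapshots determine the flow map

**Theorem 1 (Collapse of the gauge freedom).** *Almost surely, the following holds for all $r>1$, $\lambda\ge0$, $\nu>0$, $\eta>0$, $M\ge4$ and all $a\in\mathcal R(\lambda,\nu)$. There is $n_0$ such that, for all $n\ge n_0$ and all $S\in\mathcal C^r_M(x_n)$,*
$$|S(x_n)-x_{n+1}|\le e^{(\lambda+\eta)n}\Big(e^{-(r-1)\nu n}+\omega_n(S)\Big).\tag{3}$$
*The index $n_0$ depends on $a$ only through an upper bound on $k^\epsilon(a)$, for one value $\epsilon=\epsilon(d,r,\nu,\eta)$.*

With zero mismatch, the bound tends to zero for small $\eta$ precisely when
$$\gamma:=(r-1)\nu-\lambda>0,\qquad\text{that is,}\qquad r>r_*:=1+\frac\lambda\nu .$$
For the Lorenz system, $r=2$ gives $\gamma=41/3$ per unit time. The numerical value $\lambda\approx0.91$ gives $r_*\approx1.06$.

**Corollary 2 (Vector fields).** *Let the $f_n$ be flow maps of $u$. In the setting of Theorem 1, for all large $n$, every $C^r$ vector field $w$ on $B=B(x_n,1/4)$ satisfies*
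$$|w(x_n)-u(t_n,x_n)|\le e^{(\lambda+\eta)n}\left(e^{-(r-1)\nu n}\,\|w-u(t_n,\cdot)\|_{C^r(B)}+\sup_B\frac{|\partial_t\rho(t_n)+\nabla\cdot(\rho_nw)|}{\rho_n}\right).$$

### 3.2 Dissipative systems

If volumes contract, identification holds along every trajectory, at the cost of more derivatives.

**Theorem 3 (Dissipative systems).** *Let $\Lambda\subset\mathcal X$ be compact and let $\bigcup_n\Phi_n(\Lambda)$ be bounded. Suppose that $|\det D\Phi_n|\le e^{-cn}$ on $\Lambda$ for some $c>0$. Then there is $r_0$ such that the following holds almost surely. For every $M\ge4$ and every compact $\Lambda'$ in the interior of $\Lambda$, there are $C$ and $n_0$ with*
$$|S(x_n)-x_{n+1}|\le Ce^{-cn/d}$$
*for all $n\ge n_0$, all $a\in\Lambda'$, and all $S\in\mathcal C^{r_0}_M(x_n)$ with $\omega_n(S)=0$.*

The hypotheses hold on every ball for the Lorenz system with any positive parameters, and for the Lorenz '96 system in any dimension $d\ge4$.

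## 4 Trajectories generated by population models

We now describe the trajectories of every population model above the threshold $r_*$.

**Theorem 4 (Population dynamics determine sample dynamics).** *Almost surely, the following holds whenever $\gamma=(r-1)\nu-\lambda>0$. For every $C^r$ population model there are a measurable set $\Omega\subset\mathcal X$ and a measurable map $H:\Omega\to\mathcal R(\lambda,\nu)$ such that*
$$H_\#(\rho_0|_\Omega)=\rho_0|_{\mathcal R(\lambda,\nu)}$$
*and, for almost every $a\in\Omega$,*
$$\limsup_{n\to\infty}\frac1n\log|\Psi_n(a)-\Phi_n(H(a))|\le-\gamma .$$

Suppose that almost every label is regular. The theorem then couples the generated process with the true one so that their paths merge exponentially fast. All late multi-time statistics agree, including time correlations and transition probabilities, although only one-time marginals were matched. Asymptotically, the only freedom left is the relabeling $H$.

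## 5 Sharpness of the regularity threshold

Let $A\in GL_d(\mathbb Z)$, $d\ge2$, have an irreducible characteristic polynomial and positive real eigenvalues, the largest being $e^\lambda$ and the smallest $e^{-\nu}$. For $f_n=A$ on $\mathbb T^d$, every label lies in $\mathcal R(\lambda,\nu)$. Arnold's cat map is an example, with $r_*=2$.

**Proposition 5 (Optimality).** *Let $f_n=A$, and let $\rho_0$ be any smooth positive density.*

1. *For every $r>1$ there are $c>0$ and a $C^r$ population model with $|S_{n+1}(x)-Ax|\ge c\min\{1,e^{-\gamma n}\}$ for all $x$ and all large $n$.*
2. *There is an affine map $S$ such that $|S(x)-Ax|$ is a positive constant and $\omega_n(S)\le Ce^{-\lambda n}$.*
3. *There is a uniformly bi-Lipschitz population model all of whose trajectories converge.*

By parts 1 and 2, neither exponent in (3) can be improved. By part 1, the rate in Theorem 4 is optimal, and generated trajectories need not approach true ones when $r\le r_*$. By part 3, a Lipschitz model can remove the chaos completely. The next result shows that exponential sensitivity returns with any additional smoothness.

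**Proposition 6 (Sensitivity for every $r>1$).** *Let $\mathcal X=\mathbb T^d$ and let $\mathcal R(\lambda,\nu)$ be nonempty. Almost surely, the following holds for every $r>1$, every $C^r$ population model, every $\eta>0$, and all large $n$. For some $j<n$ and at some point, $D(S_n\circ\dots\circ S_{j+1})$ has a singular value at most $e^{-(\nu-\eta)n}$. If the $f_n$ preserve volume, it also has a singular value at least $c\,e^{(\nu-\eta)n/(d-1)}$, with $c>0$ independent of $n$.*

## 6 Consequences for the minimal-energy field

DICE and Action Matching target the gradient field $\nabla s^*$ that is compatible with $\rho$. A gradient has no circulation, so it cannot approach $u$ along a periodic orbit. By Corollary 2, it must become rough.

**Corollary 7 (The minimal-energy field is exponentially rough).** *Let $u$ be a smooth, complete, autonomous vector field with a nonconstant periodic orbit $\Gamma$. Let $\lambda$ and $-\nu<0$ be the largest and smallest Lyapunov exponents of $\Gamma$ per unit time, and let $U$ be the $1/4$-neighborhood of $\Gamma$. Almost surely, every compatible gradient field satisfies*
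$$\liminf_{n\to\infty}\frac1{t_n}\log\|\nabla s^*(t_n,\cdot)\|_{C^r(U)}\ge(r-1)\nu-\lambda\qquad\text{for all }r>1+\lambda/\nu .$$

For any periodic orbit on the Lorenz attractor and $r=2$, the right-hand side equals $41/3$.

The inference error bound of Blickhan et al. (2025) involves the Hessian of the learned potential, and they suggest controlling it by Schauder estimates. Corollary 7 shows that, without noise, the Hessian of the target $s^*$ has no time-uniform Hölder bound with exponent above $\lambda/\nu$.

## 7 Identification from samples

Let $\mathcal X=\mathbb T^d$ and $\gamma>0$. Let $\mathcal D$ be the set of diffeomorphisms with $\|S\|_{C^r}\le M$ and $\|(DS)^{-1}\|\le M$, where $M$ is large enough that $\mathcal D$ contains all $f_n$. Given approximations $\hat\rho_n$ and $\hat\rho_{n+1}$ of two marginals, choose
$$\hat S\in\operatorname*{arg\,min}_{S\in\mathcal D}W_1(S_\#\hat\rho_n,\hat\rho_{n+1}).$$
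A minimizer exists by the Arzelà–Ascoli theorem.

**Corollary 8 (Approximate snapshots).** *There is a constant $C_0$ such that the following holds almost surely, for all $a\in\mathcal R(\lambda,\nu)$, all $\eta>0$, and all large $n$. If $W_1(\hat\rho_j,\rho_j)\le e^{-C_0n}$ for $j=n,n+1$, then*
$$|\hat S(x_n)-x_{n+1}|\le e^{-(\gamma-\eta)n}.$$

The empirical measure of $N$ independent samples has expected $W_1$ error at most $C_dN^{-1/(d+1)}$ (Fournier and Guillin, 2015). Hence $N\ge e^{(d+1)(C_0+1)n}$ unpaired samples per snapshot suffice with probability $1-O(e^{-n})$. This number is polynomial in the inverse accuracy. By Grönwall's inequality, the corollary also applies to flows with additive noise of strength $\varepsilon$, for large $n$ up to a small multiple of $\log(1/\varepsilon)$.

## 8 Conclusions

A chaotic flow records its own dynamics in the fine structure of a generic population. A model that matches this structure and stays bounded in $C^r$, with $r>1+\lambda/\nu$, inherits the true trajectories. Population models can therefore simplify deterministic chaos only by giving up smoothness or resolution.

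The results have three limitations. They are asymptotic, and $n_0$ is not explicit. The dynamics may not depend on the perturbation of the initial density, which excludes mean-field equations such as Vlasov–Poisson. Finally, they do not constrain models that match marginals only at a fixed resolution, or systems with fixed noise over infinite time. In those settings the reduction proposed by Blickhan et al. (2025) remains possible.

## Appendix A Proofs

Write $F_n=\log\rho_n$. We replace $S$ by $G=f_{n+1}^{-1}\circ S$. By Assumption 1, passing between $S$ and $G$ changes only the constant $M$. For $x$ in a bounded set, $|S(x)-f_{n+1}(x)|$ is comparable to $|G(x)-x|$. The mismatch of $S$ is the supremum of $|R_G|$, where
$$R_G=F_n\circ G+\log|\det DG|-F_n .$$

The scale $h\le1/2$ is always a power of two, and an *$h$-cube* is a half-open cube of the grid $h\mathbb Z^d$. On the torus, polynomials refer to local lifts. Constants $C$ do not depend on $n$, $h$, $x$ or $G$.

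### A.1 A generic density has no accidental polynomial symmetries

**Lemma 9.** *Let $\Lambda$ be compact and $m\in\mathbb N$. There is $C$ with the following property. Let $\delta,\theta\in(0,1]$, let $a_1,\dots,a_{3m}\in\Lambda$ have pairwise distances at least $\delta$, and let $b_i\in\mathcal X$ satisfy $|a_i-b_i|\ge\theta$. Then for all $\mu_i\in\mathbb R$ and $\tau>0$,*
$$\mathbb P\big(|g(a_i)-g(b_i)-\mu_i|\le\tau\text{ for all }i\big)\le C\,(\tau\,\theta^{-1}\delta^{-2m})^m .$$

*Proof.* Draw an arrow from $i$ to $j\ne i$ if $|b_i-a_j|<\delta/2$. Each index has at most one outgoing arrow. Hence every subgraph has a vertex of degree at most two, and the graph is 3-colorable. After relabeling, there are no arrows among $1,\dots,m$.

For $i\le m$ and a point $q\ne a_i$, set
$$\ell_{i,q}(x)=\Big\langle E(x)-E(q),\ \frac{E(a_i)-E(q)}{|E(a_i)-E(q)|}\Big\rangle .$$
Let $T_i$ be the product of $\ell_{i,b_i}$ and of $\ell_{i,a_j}\ell_{i,b_j}$ over all $j\le m$ with $j\neq i$. It is a polynomial in $E$ of degree less than $2m$ with bounded coefficients. It vanishes at every $b_j$ with $j\le m$, and at every $a_j$ with $j\le m$, $j\ne i$. By (1), $T_i(a_i)\ge\theta\delta^{2m}/C$.

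Condition on the $\xi_\alpha$ with $|\alpha|\ge2m$. The vector $(g(a_i)-g(b_i))_{i\le m}$ is then an affine function of finitely many standard Gaussians. The $T_i$ give a right inverse of its linear part, of norm at most $C\theta^{-1}\delta^{-2m}$. Its density is therefore at most $(C\theta^{-1}\delta^{-2m})^m$. ∎

**Proposition 10.** *Fix a compact set $\Lambda$ and numbers $r>\beta\ge1$ and $\eta>0$. There are $Q\in\mathbb N$ and $\kappa>0$, depending only on $(d,r,\eta)$, such that the following holds almost surely, for every $M$ and all sufficiently small $h$.*

*Let $n\le1/h$ and $|x|\le M$, and let $G\in\mathcal C^r_M(x)$ satisfy $|R_G|\le\omega$. Let $\square$ be the $h$-cube containing $x$, and put $\mathcal A=\Lambda\cap\Phi_n^{-1}(\square)$. Suppose that $|\nabla F_n|\le h^{-\beta}$ within distance $h^\beta$ of $\Phi_n(\mathcal A)$, and that*
$$\theta:=h^{-\eta}(h^{r-\beta}+\omega)\le1 .$$
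*Then there is a polynomial map $p$ of degree less than $r$, with $|G-p|\le Ch^r$ on $\square$, such that*
$$\{a\in\mathcal A:\ |\Phi_n^{-1}\circ p\circ\Phi_n(a)-a|>\theta\}\tag{4}$$
*is covered by $Q$ balls of radius $h^\kappa$.*

*Proof. Step 1: a finite net.* For each $h$, consider all tuples $(n,\square,p,\theta')$ such that:

- $n\le1/h$, and $\square$ is an $h$-cube meeting $B(0,1/h)$;
- $p$ is a polynomial map of degree less than $r$ with $\det Dp\ne0$ on $\square$, whose coefficients at the center of $\square$ lie in $h^r\mathbb Z\cap[-1/h,1/h]$;
- $\theta'\in[h^r,1]$ is a power of two.

There are at most $h^{-P}$ tuples, where $P=P(d,r)$. Put
$$m=\lceil4(P+1)/\eta\rceil,\qquad Q=3m,\qquad\kappa=\eta/(8m).$$
Call a tuple *spread* if the set (4), with $\theta'$ in place of $\theta$, contains $Q$ points at pairwise distances at least $h^\kappa$. If a tuple is not spread, this set is covered by $Q$ balls of radius $h^\kappa$.

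Being spread does not depend on $g$. For each spread tuple, fix such points $a_i$ deterministically. Put $y_i=\Phi_n(a_i)$ and $b_i=\Phi_n^{-1}(p(y_i))$.

*Step 2: a union bound.* The normalizing constant of $\rho_0$ cancels in $R_p$. Hence $R_p(y_i)$ equals $g(b_i)-g(a_i)$ plus a deterministic number. By Lemma 9,
$$\mathbb P\Big(\max_i|R_p(y_i)|\le h^{\eta/2}\theta'\Big)\le C\,(h^{\eta/2-2m\kappa})^m\le Ch^{P+1}.$$
This is summable over all tuples and all dyadic $h$. By the Borel–Cantelli lemma, almost surely and for all small $h$,
$$\max_i|R_p(y_i)|>h^{\eta/2}\theta'\qquad\text{for every spread tuple.}\tag{5}$$

*Step 3: approximating $G$.* Let $p$ be the Taylor polynomial of $G$ of degree $\lceil r\rceil-1$ at the center of $\square$, with coefficients rounded to $h^r\mathbb Z$. On the $h$-neighborhood of $\square$,
$$|G-p|\le Ch^r,\qquad\|DG-Dp\|\le Ch^{r-1},\qquad\|D^2p\|\le C .$$
Let $\theta'$ be the power of two in $(\theta/2,\theta]$. For small $h$, the tuple $(n,\square,p,\theta')$ belongs to the net.

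Take $y\in\Phi_n(\mathcal A)$. The inverse function theorem holds with uniform constants on $\mathcal C^r_M(x)$, because $r>1$. It gives a point $y'$ with $G(y')=p(y)$ and $|y'-y|\le Ch^r\le h^\beta$. Then
$$R_p(y)=R_G(y')+\big[F_n(y')-F_n(y)\big]+\big[\log|\det Dp(y)|-\log|\det DG(y')|\big].$$
For small $h$ it follows that
$$|R_p(y)|\le\omega+Ch^{r-\beta}+Ch^{r-1}\le Ch^\eta\theta\le h^{\eta/2}\theta' .$$
By (5), the tuple is not spread. Since $\theta'\le\theta$, the claim follows. ∎

### A.2 Collapse of the gauge freedom

We write $k_n=k_n^\epsilon$ and $K=e^{2\epsilon n}$.

**Lemma 11.** *Fix $\lambda,\nu,\epsilon$ and $k$. For all large $n$, the following holds whenever $k_n(a)\le k$.*

*(a) If $|a'-a|\le K^{-7}e^{-\lambda n}$, then*
$$|\Phi_n(a')-\Phi_n(a)|\le2Ke^{\lambda n}|a'-a|\qquad\text{and}\qquad k_n(a')\le k_n(a)+K^{-1}.$$

*(b) On $B=B(\Phi_n(a),K^{-7}e^{-\nu n})$, we have*
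$$\|D\Phi_n^{-1}\|\le2Ke^{\nu n},\qquad|\nabla F_n|\le K^2e^{\nu n},\qquad k_n\circ\Phi_n^{-1}\le k_n(a)+K^{-1}.$$
*Moreover, there is a unit vector $v$ such that, whenever $y$ and $y+sv$ lie in $B$,*
$$|\Phi_n^{-1}(y+sv)-\Phi_n^{-1}(y)|\ge\tfrac12K^{-1}e^{\nu n}|s| .\tag{6}$$

*Proof.* For large $n$ we have $e^{k+\epsilon n}\le K$. Let $L$ be a Lipschitz constant of all $Df_j$ and $D(f_j^{-1})$ on $B(0,k+1)$.

The matrix $D_{l,j}(a')$ is a product of one-step derivatives. Suppose that the distances $|\Phi_i(a')-\Phi_i(a)|$, over the indices at which these factors are evaluated, sum to at most $K^{-5}$. Write each factor as the corresponding factor for $a$ plus an error, and expand the product.

A term with $m$ errors contains $m+1$ unperturbed blocks, of total length at most $l-j$. By (2) and $\lambda\ge0$, its norm is at most $K^{m+1}e^{\lambda(l-j)}$ times the product of the error norms. Summing over $m\ge1$ gives
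$$\|D_{l,j}(a')-D_{l,j}(a)\|\le K\big(e^{LK^{-4}}-1\big)e^{\lambda(l-j)}\le\tfrac12K^{-2}e^{\lambda(l-j)}.\tag{7}$$
The same argument with the factors $D(f_i^{-1})$ gives
$$\|D_{l,j}(a')^{-1}-D_{l,j}(a)^{-1}\|\le\tfrac12K^{-2}e^{\nu(l-j)}.\tag{8}$$

For (a), we show by induction on $l\le n$ that $|\Phi_l(a')-\Phi_l(a)|\le2Ke^{\lambda l}|a'-a|$ on the whole ball. If this holds at all indices below $l$, the distances sum to at most $2(n+1)K^{-6}\le K^{-5}$. Then (7) gives $\|D\Phi_l\|\le2Ke^{\lambda l}$ on the ball, and the mean value inequality completes the step.

For (b), the same induction runs backward from time $n$, using (8). It gives $\|D(\Phi_j\circ\Phi_n^{-1})\|\le2Ke^{\nu(n-j)}$ on $B$ for all $j\le n$.

In both cases (7) and (8) now hold for all $j\le l\le n$. They change each derivative bound in (2) by a factor within $1\pm\frac1{2K}$, and the orbit moves by at most $K^{-5}$. So $k_n$ increases by at most $K^{-1}$.

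Next,
$$F_n=\log\rho_0\circ\Phi_n^{-1}+\sum_{j=1}^n\log|\det D(f_j^{-1})|\circ\Phi_j\circ\Phi_n^{-1},$$
so $|\nabla F_n|\le CnKe^{\nu n}\le K^2e^{\nu n}$ on $B$.

Finally, (2) gives a unit vector $v$ with $|D_{n,0}(a)^{-1}v|\ge K^{-1}e^{\nu n}$. Integrating along the segment and using (8) gives (6). On the torus, the image of the segment has length $O(K^{-6})$, so it does not wrap around. ∎

From now on we work on the almost sure event on which Proposition 10 holds for all rational parameters and all sets $\Lambda=\bar B(0,j)$, $j\in\mathbb N$. It suffices to prove Theorems 1 and 4 for rational $r$, since $r$ can be approximated from below.

**Proposition 12.** *Fix a rational $r>1$ and numbers $\lambda\ge0$ and $\nu,\eta>0$. There is $\epsilon=\epsilon(d,r,\nu,\eta)\in(0,\eta/22]$ such that, for all $k$ and $M$, the following holds for all large $n$.*

*Let $h$ be the power of two in $(\frac12K^{-8}e^{-\nu n},K^{-8}e^{-\nu n}]$. Let $k_n(a)\le k$, and let $\square$ be the $h$-cube containing $x=\Phi_n(a)$. Let $G\in\mathcal C^r_M(x)$ satisfy $|R_G|\le\omega$, and suppose that*
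$$\Theta:=e^{\eta n}\big(e^{-(r-1)\nu n}+\omega\big)\le e^{-(\lambda+\eta)n}.$$
*Then:*

*(i) $|G(x)-x|\le e^{\lambda n}\Theta$;*

*(ii) $|\Phi_n^{-1}(G(y))-\Phi_n^{-1}(y)|\le\Theta$ for all $y\in\square$ outside a set of $\rho_n$-measure at most $K^{-1}\rho_n(\square)$.*

*Proof.* We may assume $M\ge k$. Take a rational $\eta'\in(0,\eta/(4\nu)]$, and let $Q,\kappa$ be given by Proposition 10 for $(r,\eta')$. Put $\epsilon=\min\{\nu,\kappa\nu,\eta\}/22$. For large $n$ we have $h\ge e^{-2\nu n}$ and $h^\kappa\le K^{-11}$. Moreover,
$$\theta:=h^{-\eta'}(h^{r-1}+\omega)\le e^{-\eta n/2}\Theta\le K^{-5}\Theta,\qquad\Theta\le K^{-11}e^{-\lambda n}.\tag{9}$$

The $h$-neighborhood of $\square$ lies in the ball of Lemma 11(b). There $|\nabla F_n|\le K^{-6}h^{-1}$, so $\rho_n$ varies by at most a factor of two on $\square$. Every label in $\Phi_n^{-1}(\square)$ has $k_n\le k+1$, and hence lies in $\Lambda=\bar B(0,\lceil k\rceil+1)$.

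Proposition 10 therefore applies with $\beta=1$. It yields a polynomial $p$ such that the labels of
$$\mathcal N=\{y\in\square:\ |\Phi_n^{-1}(p(y))-\Phi_n^{-1}(y)|>\theta\}$$
are covered by $Q$ balls of radius $h^\kappa$. By (6), every line parallel to $v$ meets $\mathcal N$ in length at most $8QK^9h^{1+\kappa}$. Fubini's theorem gives
$$|\mathcal N|\le CK^{-2}|\square|,\qquad\text{and so}\qquad\rho_n(\mathcal N)\le K^{-1}\rho_n(\square).$$

Let $y\in\square\setminus\mathcal N$ and $b=\Phi_n^{-1}(p(y))$. By (9) and Lemma 11(a) at the label $\Phi_n^{-1}(y)$,
$$|p(y)-y|\le2Ke^{\lambda n}\theta,\qquad k_n(b)\le k+2 .\tag{10}$$
Since $|G(y)-p(y)|\le Ch^r$, Lemma 11(b) at the label $b$ gives
$$|\Phi_n^{-1}(G(y))-b|\le CKe^{\nu n}h^r\le h^{r-1}\le\theta .$$
Thus $|\Phi_n^{-1}(G(y))-\Phi_n^{-1}(y)|\le2\theta\le\Theta$, which proves (ii).

For (i), consider the polynomial $p-\mathrm{id}$. It oscillates by $O(h)$ on $\square$, so on the torus a single lift satisfies (10) on all of $\square\setminus\mathcal N$. By equivalence of norms on polynomials, its derivative is at most $C/h$ times its maximum modulus on $\square$. It therefore attains at least half that maximum on a fixed fraction of $\square$. For large $n$, this fraction exceeds $|\mathcal N|/|\square|$, so (10) holds on all of $\square$ up to a factor of two. Hence
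$$|G(x)-x|\le4Ke^{\lambda n}\theta+Ch^r\le e^{\lambda n}\Theta .\qquad∎$$

**Proof of Theorem 1.** Take $k\ge k^\epsilon(a)$ and $\omega=\omega_n(S)$. If $\Theta\le e^{-(\lambda+\eta)n}$, Proposition 12(i) gives $|S(x_n)-x_{n+1}|\le Ce^{\lambda n}\Theta$. Otherwise $|S(x_n)-x_{n+1}|\le C\le Ce^{(\lambda+\eta)n}\Theta$. In both cases, (3) holds for large $n$ with $3\eta$ in place of $\eta$. ∎

**Proof of Corollary 2.** Put $z=w-u(t_n,\cdot)$, so that $\nabla\cdot(\rho_nz)=\partial_t\rho(t_n)+\nabla\cdot(\rho_nw)$. By homogeneity, assume $\|z\|_{C^r(B)}=1$. Let $G_s$ be the flow of $z$ and let $G=G_{1/8}$.

Then $G\in\mathcal C^r_M(x_n)$ with $M$ independent of $n$ and $z$, and
$$R_G=\int_0^{1/8}\frac{\nabla\cdot(\rho_nz)}{\rho_n}\circ G_s\,ds .$$
Since $z$ is 1-Lipschitz,
$$|G_s(x_n)-x_n-s\,z(x_n)|\le(e^s-1-s)|z(x_n)|,$$
so $|G(x_n)-x_n|\ge|z(x_n)|/16$. Now apply Theorem 1 to $S=f_{n+1}\circ G$, with $\eta/2$ in place of $\eta$. ∎

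### A.3 Dissipative systems

**Proof of Theorem 3.** Let $L\ge2$ bound the derivatives of all $f_j^{\pm1}$ within distance one of $\bigcup_n\Phi_n(\Lambda)$. By induction, $\|D\Phi_n\|\le L^n$ within distance $L^{-n}$ of $\Lambda$. The same induction run backward gives $|\nabla F_n|\le CnL^n$ within distance $L^{-n}$ of $\Phi_n(\Lambda)$.

Choose an integer $\beta>d(\log L)/c$ and put $r_0=2\beta+2$. Choose $C_1$ with $C_1^d>|\Lambda|$, and let $h$ be the power of two in $[C_1e^{-cn/d},2C_1e^{-cn/d})$. For large $n$ we have $CnL^n\le h^{-\beta}$. Proposition 10 then applies at $x=x_n$, with $\eta=1$, $\omega=0$ and $\theta=h^{\beta+1}$.

The cube $\square$ has larger volume than $\Phi_n(\Lambda)$. Hence the connected set $\Phi_n^{-1}(\square)$ contains both $a$ and a point outside $\Lambda$. Thus $\mathcal A$ contains points at every distance $s<\varrho$ from $a$, where $\varrho=\operatorname{dist}(\Lambda',\mathcal X\setminus\Lambda)>0$.

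Once $2Qh^\kappa<\varrho$, the set $\mathcal A$ cannot be covered by $Q$ balls of radius $h^\kappa$. So some $a'\in\mathcal A$ lies outside the set (4). The point $y=\Phi_n(a')\in\square$ satisfies $|p(y)-y|\le L^n\theta\le h$. Since $|G-p|\le Ch^{r_0}$ and $G$ is Lipschitz, it follows that $|G(x_n)-x_n|\le Ch$. ∎

### A.4 Convergence of generated trajectories

**Proof of Theorem 4.** Define the labels $Z_n=\Phi_n^{-1}\circ\Psi_n$. Each $Z_n$ preserves $\rho_0$. With $G_n=f_{n+1}^{-1}\circ S_{n+1}$, we have $R_{G_n}=0$ and
$$Z_{n+1}=\Phi_n^{-1}\circ G_n\circ\Phi_n\circ Z_n .$$
Let $H=\lim_nZ_n$ on the set $\Omega^*$ where the limit exists, and let $\Omega=H^{-1}(\mathcal R(\lambda,\nu))$. Testing with bounded continuous nonnegative functions gives
$$H_\#(\rho_0|_{\Omega^*})\le\rho_0 .\tag{11}$$

*Step 1: labels rarely jump.* Fix $\eta\in(0,\gamma/2)$, take $\epsilon$ from Proposition 12, and put $\Theta_n=e^{-(\lambda+\gamma-\eta)n}$. For fixed $k$, let
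$$\mathcal E_n=\{k_n(Z_n)\le k+1,\ |Z_{n+1}-Z_n|>\Theta_n\}.$$
The point $\Phi_n(Z_n)$ has law $\rho_n$. Sum Proposition 12(ii) over the disjoint $h$-cubes that meet $\Phi_n(\{k_n\le k+1\})$. This gives $\rho_0(\mathcal E_n)\le e^{-2\epsilon n}$ for large $n$. Hence almost every point lies in only finitely many $\mathcal E_n$.

*Step 2: labels stay regular.* Let $\chi(s)=\min\{1,(k+1-s)^+\}$ and $U_n=\chi(k_n(Z_n))$. Outside $\mathcal E_n$, either $U_n=0$, or Lemma 11(a) gives $k_n(Z_{n+1})\le k_n(Z_n)+e^{-2\epsilon n}$. Therefore, for large $n$,
$$U_n-U_{n+1}\le\mathbf 1_{\mathcal E_n}+e^{-2\epsilon n}+\big(\chi\circ k_n-\chi\circ k_{n+1}\big)(Z_{n+1}).$$
All three terms on the right are nonnegative. Because $Z_{n+1}$ preserves $\rho_0$, the integrals of the last term telescope. So the right-hand side is summable in $L^1(\rho_0)$.

A bounded sequence with summable decrements converges. Hence $U_n$ converges almost everywhere, and by dominated convergence,
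$$\rho_0(\lim U_n>0)\ge\int\lim U_n\,d\rho_0=\lim\int\chi\circ k_n\,d\rho_0\ge\rho_0(k^\epsilon\le k).$$
Where $\lim U_n>0$, we have $k_n(Z_n)\le k+1$ for all large $n$.

Let $\Omega_\eta$ be the set on which $\sup_nk_n(Z_n)<\infty$ and $|Z_{n+1}-Z_n|\le\Theta_n$ for all large $n$. Combining the last display with Step 1 and letting $k\to\infty$ gives
$$\rho_0(\Omega_\eta)\ge\rho_0(k^\epsilon<\infty).\tag{12}$$

*Step 3: the relabeling.* On $\Omega_\eta$ the limit $H$ exists. By continuity and monotonicity, for every $m$,
$$k_m(H)=\lim_nk_m(Z_n)\le\sup_nk_n(Z_n).$$
Thus $\Omega_\eta\subset H^{-1}\{k^\epsilon<\infty\}$. By (11) and (12), both sets have measure $\rho_0(k^\epsilon<\infty)$. Consequently (11) is an equality on $\{k^\epsilon<\infty\}$, which contains $\mathcal R(\lambda,\nu)$. This proves the first claim, and it shows that $\Omega\subset\Omega_\eta$ up to a null set.

On $\Omega_\eta$ we have $|Z_n-H|\le C\Theta_n\le K^{-7}e^{-\lambda n}$ for large $n$. Lemma 11(a) at the label $Z_n$ gives
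$$|\Psi_n-\Phi_n\circ H|\le2CKe^{\lambda n}\Theta_n\le e^{-(\gamma-2\eta)n}.$$
Neither $H$ nor $\Omega$ depends on $\eta$ or $r$. Letting $\eta\to0$ along a sequence completes the proof. ∎

### A.5 Sharpness

**Proof of Proposition 5.** Let $v_u$ and $v_s$ be unit eigenvectors for $e^\lambda$ and $e^{-\nu}$, with directional derivatives $\partial_u$ and $\partial_s$. By irreducibility, the entries of $v_s$ are algebraic and rationally independent. Liouville's inequality gives $|q\cdot v_s|\ge c|q|^{-C}$ for all $q\in\mathbb Z^d\setminus\{0\}$. Hence Fourier series give smooth solutions of
$$\partial_s\psi=\partial_u\rho_0,\qquad\partial_s\varphi=\rho_0-1 .$$
Note also that $\rho_n=\rho_0\circ A^{-n}$ and $\|A^{-n}\|\le Ce^{\nu n}$.

*Part 1.* The field $\zeta=v_u-(\psi/\rho_0)v_s$ satisfies $\nabla\cdot(\rho_0\zeta)=0$. Its rescaled push-forward is
$$z_n=e^{-\lambda n}A^n\zeta\circ A^{-n}=v_u-e^{-(\lambda+\nu)n}\,\big((\psi/\rho_0)\circ A^{-n}\big)\,v_s .$$
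It satisfies $\nabla\cdot(\rho_nz_n)=0$ and $\|z_n\|_{C^r}\le C(1+e^{\gamma n})$, and $z_n\to v_u$ uniformly. Let $G_n$ be the flow of $\min\{1,e^{-\gamma n}\}z_n$ for a small fixed time. Then $S_{n+1}=A\circ G_n$ has the stated properties.

*Part 2.* Take $S(x)=A(x+\tau v_u)$ with a small $\tau>0$. The bound on the mismatch follows from
$$\rho_n(x+\tau v_u)=\rho_0(A^{-n}x+\tau e^{-\lambda n}v_u).$$

*Part 3.* We flatten the density along stable lines, in the spirit of Moser (1965). The map $T=\mathrm{id}+\varphi v_s$ has Jacobian $\rho_0>0$ and degree one. It is therefore a diffeomorphism that transports $\rho_0$ to Lebesgue measure. Likewise
$$T_n=A^n\circ T\circ A^{-n}=\mathrm{id}+e^{-\nu n}(\varphi\circ A^{-n})\,v_s$$
transports $\rho_n$ to Lebesgue measure. Its derivative is bounded uniformly in $n$, its Jacobian is at least $\min\rho_0$, and $T_n\to\mathrm{id}$ uniformly. Thus $S_n=T_n^{-1}\circ T_{n-1}$ is a uniformly bi-Lipschitz population model, and $\Psi_n=T_n^{-1}\circ T\to T$. ∎

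**Proof of Proposition 6.** Fix $a\in\mathcal R(\lambda,\nu)$ and a rational $\epsilon>0$. Let $y_n=x_n+K^{-8}e^{-\nu n}v$, with $v$ from Lemma 11(b). This point does not depend on $g$, and (6) gives $|\Phi_n^{-1}(y_n)-a|\ge K^{-9}/2$.

By (1) and the degree-one terms of $g$, the difference $F_n(y_n)-F_n(x_n)$ is Gaussian with standard deviation at least $cK^{-9}$. By the Borel–Cantelli lemma, its modulus almost surely exceeds $K^{-10}$ for all large $n$.

For a population model,
$$F_n=\log\rho_0\circ\Psi_n^{-1}-\sum_{j<n}\log|\det DS_{j+1}|\circ\Psi_j\circ\Psi_n^{-1}.$$
The outer functions are uniformly $\alpha$-Hölder, with $\alpha=\min\{1,r-1\}$. So for some $j<n$, the map $\Psi_j\circ\Psi_n^{-1}$ sends $x_n$ and $y_n$ to points at distance at least $K^{-11/\alpha}$. Somewhere between $x_n$ and $y_n$, its derivative has norm at least $K^{8-11/\alpha}e^{\nu n}$. For small $\epsilon$, this proves the first claim.

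If the $f_n$ preserve volume, the Jacobian of $\Psi_n\circ\Psi_j^{-1}$ is at least $\min\rho_0/\max\rho_0$ in modulus. The second claim follows by taking the product of the singular values. ∎

### A.6 The minimal-energy field and approximate snapshots

**Proof of Corollary 7.** By Floquet theory, $\Gamma\subset\mathcal R(\lambda\Delta t,\nu\Delta t)$, and each $k^\epsilon$ is bounded on $\Gamma$. Since $\Phi_n(\Gamma)=\Gamma$, Corollary 2 holds at all points of $\Gamma$ with one $n_0$. For $z=\nabla s^*(t_n,\cdot)-u$, it gives
$$\max_\Gamma|z|\le e^{-((r-1)\nu-\lambda-\eta)t_n}\|z\|_{C^r(U)}.$$
On the other hand, $\oint_\Gamma z\cdot dx=-\oint_\Gamma u\cdot dx$, so $\max_\Gamma|z|\ge\min_\Gamma|u|>0$. Since $\|u\|_{C^r(U)}$ is constant and $\eta$ is arbitrary, the claim follows. ∎

**Proof of Corollary 8.** Comparing $\hat S$ with $f_{n+1}\in\mathcal D$ and using the triangle inequality gives
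$$W_1(\hat S_\#\rho_n,\rho_{n+1})\le2(M+1)e^{-C_0n}.$$
Let $\alpha=\min\{1,r-1\}$. There is $C_1$, depending only on the maps $f_j$, with the following property. For large $n$, both $\hat S_\#\rho_n$ and $\rho_{n+1}$ are bounded below by $e^{-C_1n}$ and have $C^\alpha$ norm at most $e^{C_1n}$.

Test their difference against a mollifier of width $s=e^{-C_0n/(d+2)}$. This gives
$$\|\hat S_\#\rho_n-\rho_{n+1}\|_\infty\le2e^{C_1n}s^\alpha+Cs^{-d-1}e^{-C_0n}\le Ce^{C_1n}s^\alpha .$$
Hence $\omega_n(\hat S)\le Ce^{2C_1n}s^\alpha$, which is at most $e^{-(r-1)\nu n}$ for large $n$ if $C_0$ is large enough. Theorem 1, with $\eta/2$ in place of $\eta$, completes the proof. ∎
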